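# How Many Interrupt Times Does a Bandit Need?

Claude

*Autonomous unpublished manuscript*

In bandits with interrupts, a controller runs tasks of $K$ types until a horizon $\tau$ and may abandon each task at an age chosen from a set $\mathcal B$ of $L$ values, one of which is $\infty$. We ask how the worst-case regret depends on this set. For bounded rewards and completion times with arbitrary tails, we determine the minimax regret for every $\mathcal B$ up to a factor $O(\min\{\sqrt L,\log^{3/2}(L\tau)\})$. For each fixed $L$, the best set has minimax regret
$$\Theta\big(K^{1-\alpha_L}\tau^{\alpha_L}\big),\qquad \alpha_L=\frac{F_{L+1}}{2F_{L+1}-1}=1,\ \tfrac23,\ \tfrac35,\ \tfrac59,\ \tfrac8{15},\dots,$$
where $F_n$ is the $n$-th Fibonacci number. Hence about $\log_\varphi\log(\tau/K)$ interrupt times are necessary and sufficient for regret $\tilde O(\sqrt{K\tau})$, where $\varphi$ is the golden ratio. If completion times have a bounded moment of order $1+\gamma<2$ and are independent of the rewards, the optimal exponent for $L\ge2$ is instead $1/(2-(1-\gamma)2^{1-L})$. All lower bounds hold on instances where never interrupting gives the best reward rate.

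**Keywords:** multi-armed bandits; minimax regret; renewal theory; heavy tails; timeouts

## 1 INTRODUCTION

A scheduler usually enforces timeouts through a short menu of values. Cayci, Eryilmaz and Srikant [5] model this with bandits with interrupts (BwI), where the controller picks a task type and an interrupt time for every task. In their work, interrupting serves to raise the reward rate. The menu is a cost for the learner, and their gap-dependent regret bound $O(K\log\tau+KL)$ grows with its size.

In this paper, we ask which menus make learning easy in the worst case. It turns out that sparse menus are the hard ones. Adding interrupt times can lower the minimax regret by a power of $\tau$ and can raise it only by logarithmic factors, although it also strengthens the benchmark. Two effects determine the answer.

1. A good action continues past an interrupt time only if little time remains to be spent there. Every element of $\mathcal B$ therefore thins the tail of the good actions, even if those actions never use it.
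2. An interrupt time has little effect if it is much shorter than the mean time per unit of reward. This time scale is unknown, so the menu must work at all scales.

### 1.1 Related Work

The bounds in [5] depend on the gaps and assume moments of order $1+\gamma$. The sequel [7] assumes fourth moments and bounded rewards. It obtains gap-dependent bounds for finite sets and $O(\sqrt{\tau\log\tau})$ regret for a continuum of restart times. Budgeted bandits without interrupts are treated in [6] under moments of order above two, and bounded delays with a giving-up option in [14]. Luby, Sinclair and Zuckerman [12] allow arbitrary distributions, but seek a single success with unrestricted cutoffs.

The worst-case bounds for bandits with knapsacks [2] require bounded costs. Applied after truncation at $b$, they give $\tilde O(\sqrt{KL\tau b}+\tau/b)$, which is never better than $\tau^{2/3}$. We know of no earlier result on how the minimax rate depends on the placement of the interrupt times.

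Heavy-tailed *rewards* lead to the exponent $1/(1+\gamma)$ [4]. Bandits with $M$ batches have the exponent $1/(2-2^{1-M})$ [11, 13]. Our second exponent coincides with the latter at $\gamma=0$ and $M=L$, although our controller may adapt after every task. Techniques taken from earlier work are credited where they are used.

### 1.2 Contributions

- We define an explicit functional of $\mathcal B$ and show that it characterizes the minimax regret (Theorems 6.1 and 6.2).
- We find the optimal exponent for $L$ interrupt times and sets that attain it (Theorem 6.3). Sets with $b_{l+1}=b_l^{\,p}$ allow near-square-root regret exactly when $p\le\varphi$ (Corollary 6.4).
- Under a moment condition of the type used in [5], we show that each additional interrupt time halves the deficit $1-\gamma$ in the exponent (Theorem 6.5).

### 1.3 Notation

We write $a\wedge b=\min\{a,b\}$ and $a^+=\max\{a,0\}$. We use $F_1=F_2=1$ and $\varphi=(1+\sqrt5)/2$. Logarithms are natural unless a base is shown. The symbols $c,C,C_0$ denote positive absolute constants, which we have not optimized.

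## 2 PROBLEM FORMULATION

There are $K\ge2$ independent arms and a known horizon $\tau\ge2K$. Each arm generates iid pairs $(X,R)$ with completion time $X\ge1$ and reward $R\in[0,1]$. The two may be dependent, and $X$ need not have any moments. We bound the rewards in order to isolate the effect of completion times.

The interrupt times are $1\le b_1<\dots<b_L=\infty$. Put $b_0=0$ and $\Delta_l=b_l-b_{l-1}$. The action $(k,b)$ starts a fresh task of arm $k$, takes time $U(b)=X\wedge b$, and earns $V(b)=R\,\mathbb I_{\{X\le b\}}$. The controller observes $U(b)$, $V(b)$ and whether the task finished. Suppressing the arm, let
$$S(t)=\mathbb P(X>t),\qquad \mu(b)=\mathbb EU(b),\qquad r(b)=\mathbb EV(b)/\mu(b).$$

A policy $\pi$ is admissible if it uses only past feedback and its own randomness. Let $Rew_\pi$ be the reward of the tasks completed by time $\tau$. As in [5], the benchmark is $\mathrm{OPT}=\sup_\pi\mathbb E\,Rew_\pi$, the value of the best adaptive policy for the given distributions.

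**Definition 2.1 (Minimax Regret).** Let $\mathcal R(\mathcal B)=\inf_\pi\sup\,(\mathrm{OPT}-\mathbb E\,Rew_\pi)$, where the supremum is over all instances.

**Definition 2.2 (Effective Variance).** For $0<\rho\le1$ and $D\ge1$, let
$$q_\rho(t)=\prod_{l\ge1:\ b_l\le t}\frac1{1+\rho\Delta_l},\qquad v(D)=\sup_{0<\rho\le1}\ \rho^2\int_0^{D/\rho}q_\rho(t)\,dt .$$
Let $D_*$ be the solution of
$$KD_*^2=\tau\,v(D_*).\tag{1}$$

Since $e^{-\rho t}\le q_\rho(t)\le1$, we have $1/2\le v(D)\le D$. The function $v$ is nondecreasing and $v(D)/D$ is nonincreasing, so $v$ is continuous. Thus (1) has a unique solution, and $\sqrt{\tau/(2K)}\le D_*\le\tau/K$. Adding a point to $\mathcal B$ can only decrease $q_\rho$, $v$ and $D_*$, because $(1+x)(1+y)\ge1+x+y$ for $x,y\ge0$.

We will show that $\mathcal R(\mathcal B)$ is essentially $KD_*$. The next section evaluates $v$ for some sets of interest.

## 3 NOTABLE EXAMPLES

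**Lemma 3.1 (Estimates of the Effective Variance).**

(a) *Let $L\ge2$ and put $\Delta_0=\Delta_{-1}=1$. If $\Delta_l\le H\Delta_{l-1}\Delta_{l-2}$ for $1\le l<L$, then $v(D)\le3H+D/\Delta_{L-1}$.*

(b) *Let $B_{-1}=B_0=1$ and $B_j\ge2B_{j-1}$ for $1\le j\le l$. If $b_j\le B_j$ for $1\le j<l$ and $b_l\ge B_l$, then*
$$v(D)\ge\frac{B_l}{15B_{l-1}B_{l-2}}\qquad\text{for all }D\ge B_l/B_{l-2}.$$

*Proof.* (a) For $l<L$, the interval $[b_{l-1},b_l)$ contributes at most $\rho^2\Delta_lq_\rho(b_{l-1})$. This is at most $H$ for $l=1,2$. For $l\ge3$ it is at most
$$H\rho\Delta_{l-2}\,q_\rho(b_{l-2})=H\big(q_\rho(b_{l-3})-q_\rho(b_{l-2})\big),$$
and these terms sum to at most $H$. The last interval contributes at most $D\rho/(1+\rho\Delta_{L-1})\le D/\Delta_{L-1}$.

(b) Take $\rho=1/B_{l-2}$. For $t<B_l$,
$$1/q_\rho(t)\le\prod_{j=1}^{l-1}(1+B_j/B_{l-2})\le2e^2B_{l-1}/B_{l-2}.$$
Integrate over $[0,B_l)$ and use $2e^2<15$. □

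**(1) No interrupts.** If $L=1$, then $v(D)=D$ and $KD_*=\tau$.

**(2) Doubling timeouts.** If $b_l=2^l$ for $l<L$ and $b_{L-1}\ge\tau$, part (a) gives $KD_*=\Theta(\sqrt{K\tau})$.

**(3) Fibonacci timeouts.** Given $D$, let $H=D^{1/F_{L+1}}$ and $B_j=H^{F_{j+2}-1}$ for $j\ge-1$. Then $B_j=HB_{j-1}B_{j-2}$ and $D=HB_{L-1}$. By part (a), or by the first example if $L=1$, the set with $\Delta_l=B_l$ for $l<L$ satisfies
$$v(D)\le4D^{1/F_{L+1}}.\tag{2}$$
Conversely, *every* set of size $L$ satisfies
$$v(D)\ge D^{1/F_{L+1}}/15.\tag{3}$$
This is clear if $H<2$. Otherwise, apply part (b) to the first $l$ with $b_l\ge B_l$. Such an $l$ exists because $b_L=\infty$, and it satisfies $B_l/B_{l-2}=HB_{l-1}\le D$.

## 4 OPTIMAL POLICY WITH KNOWN STATISTICS

Without tail assumptions, the rate $r(\infty)$ can be misleading. Suppose $R=1$, and $X=\tau^3$ with probability $\tau^{-2}$ and $X=1$ otherwise. The rate is then about $1/\tau$, yet about $\tau$ tasks are completed. We therefore compare OPT directly with a finite interrupt time.

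Our tool iterates the mean residual life criterion of [5, Proposition 4.3]. It is a version, for a sparse set of ages, of the classical fact that distributions that are "new better than used in expectation" have light tails (see [3]).

**Lemma 4.1 (Tail Contraction).** *Fix an arm, $\rho\in(0,1]$, a real number $A$ and $l<L$. Let $y_j=A-\rho\mu(b_j)$. If $y_j\le S(b_j)$ for $1\le j\le l$, then for these $j$,*
$$y_j\le\frac{y_{j-1}}{1+\rho\Delta_j},\qquad\text{and hence}\qquad y_j\le A\,q_\rho(b_j).$$

*Proof.* We have $y_{j-1}-y_j=\rho\int_{b_{j-1}}^{b_j}S(t)\,dt\ge\rho\Delta_jS(b_j)\ge\rho\Delta_jy_j$, and $y_0=A$. □

**Proposition 4.2 (A Nearly Optimal Action with Small Variance).** *Let $D\ge1$ and $\epsilon=v(D)/D$. For every instance there is $r\in[0,1]$ with the following properties.*

(i) *$\mathrm{OPT}\le(r+8\epsilon)\tau+2D$, and every action has rate at most $r+8\epsilon$.*

(ii) *If $r>0$, then $r$ is the rate of an action $(k,b^*)$ with $rb^*\le D$ and*
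$$r^2\,\mathbb E[U(b^*)^2]\le2v(D)\,\mu(b^*).$$

*Proof.* See Appendix A. □

*Remark 1.* The other actions may have much larger variance. The algorithms below never need to estimate them accurately.

## 5 ALGORITHM DESIGN

We give each action a fixed credit and play it only if its account can cover the longest possible next task. This bounds the loss from bad actions on every sample path. Concentration is then needed only around the action of Proposition 4.2.

### 5.1 A Concentration Inequality

The following ruin bound uses the exponential supermartingale method of Freedman [10].

**Lemma 5.1.** *Let $(Y_i)$ be adapted to $(\mathcal F_i)$, with $Y_i\le G$ and $\mathbb E[Y_i\mid\mathcal F_{i-1}]\le-(z/G)\,\mathbb E[Y_i^2\mid\mathcal F_{i-1}]$ for some $G,z>0$. Then for $h>0$,*
$$\mathbb P\Big(\exists n:\ \sum_{i\le n}Y_i\ge hG\Big)\le(1+z)^{-h}.$$

*Proof.* Let $\theta=\log(1+z)/G$. The function $(e^y-1-y)/y^2$ is increasing, and $e^y-1-y\le y(e^y-1)$. Hence $e^{\theta Y_i}\le1+\theta Y_i+\theta zY_i^2/G$. So $\exp(\theta\sum_{i\le n}Y_i)$ is a supermartingale, and its maximal inequality gives the claim. □

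### 5.2 The Credit-BwI Algorithm

Consider a controller with $J$ options. Let $\hat U_a$ and $\hat V_a$ be the time spent and the reward earned so far by option $a$. Let $h_a$ bound the duration of each of its tasks. The *index rule with credit $G$* always selects an option that maximizes
$$I_a=\frac{\hat V_a+G}{\hat U_a+h_a}.$$
A horizon-dependent bonus of order $1/n$ was used for ordinary bandits in [15]. Here the term $h_a$ also charges for the next task in advance.

**Lemma 5.2.** *If the largest index is at least $y$ at every decision before time $\tau$, then $Rew\ge y\tau-JG$.*

*Proof.* Assume $y>0$. Let $T_a$ be the time within $[0,\tau]$ spent on $a$. At the last selection of $a$, we have $yT_a\le y(\hat U_a+h_a)\le\hat V_a+G$, and $\hat V_a$ has already been collected. Sum over the selected options. □

**Definition 5.3 (Credit-BwI).** Given $L\ge2$ and $D\ge1$, apply the index rule with credit $3D$ to the actions $(k,b)$ with $b<\infty$, using $h_{(k,b)}=b$.

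**Lemma 5.4.** *Suppose an action $(k,b)$ with $b<\infty$ has rate $r$ and $rb\le D$. Let $s=1+r^2\mathbb E[U(b)^2]/\mu(b)$. Then Credit-BwI satisfies*
$$\mathbb E\,Rew\ge r\tau-\tau s/D-3K(L-1)D.$$

*Proof.* Draw the outcomes $(U_i,V_i)$ of this action in advance, and let $\underline I\ge0$ be the infimum of its index along that sequence. For $0<x\le r$, put $Y_i=(r-x)U_i-V_i$. Then
$$Y_i\le D,\qquad \mathbb EY_i=-x\mu(b),\qquad \mathbb EY_i^2\le s\mu(b).$$
If $\underline I<r-x$, some partial sum of the $Y_i$ exceeds $3D-rb\ge2D$. By Lemma 5.1, this has probability at most $(1+xD/s)^{-2}$. Integrating over $x$ gives $\mathbb E(r-\underline I)^+\le s/D$. Now apply Lemma 5.2 with $y=\underline I$. □

### 5.3 Information Structure

When $L$ is large, nearby interrupt times should share one account. This is possible because an observation at $b$ determines $U(b')$ and $V(b')$ for all $b'\le b$ [5, Section 5.2]. Within a group we use successive elimination [9] and play the most informative survivor, as in [8].

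**Definition 5.5 (Grouped Credit-BwI).** Let $\lambda=\log(L\tau)$ and $\xi=38v(D)/D$. Form one group for each arm and each $\beta\in\{1,2,4,\dots\}$ such that $\beta\le\tau$ and $\mathcal B\cap[\beta,2\beta)$ is nonempty. This intersection is the group's initial list. Groups are selected by the index rule with credit $74\lambda^2D$ and $h=2\beta$. If there are no groups, play arbitrarily.

A selected group runs its arm with the largest listed interrupt time. After its $n$-th task, it computes from its own tasks
$$t_n=\sum_{i\le n}(X_i\wedge\beta),\qquad\delta_n=\xi+\frac{4\lambda D}{t_n},\qquad\hat r_n(b)=\frac{\sum_{i\le n}V_i(b)}{\sum_{i\le n}U_i(b)}$$
for every listed $b$. It deletes $b$ if $\hat r_n(b)<\hat r_n(b')-2\delta_n$ for some listed $b'$.

## 6 PERFORMANCE ANALYSIS

### 6.1 Regret Upper Bound

**Theorem 6.1 (Regret Upper Bound).** *For every $D\ge1$ and every instance, the regret is at most*

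(a) *$3KLD+12\tau v(D)/D$ under Credit-BwI;*

(b) *$230\,(K\lambda^3D+\tau v(D)/D)$ under Grouped Credit-BwI.*

*Consequently, for every $\mathcal B$,*
$$\mathcal R(\mathcal B)\le C\min\{\sqrt L,\ \log^{3/2}(L\tau)\}\;KD_*.$$

*Proof.* Part (a) follows from Proposition 4.2 and Lemma 5.4, since $s\le1+2v(D)\le4v(D)$. Part (b) is proved in Appendix B.

The last claim is trivial for $L=1$. Otherwise, let $J=\min\{L,\lambda^3\}$ and $D=D_*/\sqrt J$. If $D\ge1$, both $JKD$ and $\tau v(D)/D$ are at most $\sqrt JKD_*$. If $D<1$, then $\sqrt JKD_*\ge KD_*^2\ge\tau/2$, and the regret never exceeds $\tau$. □

### 6.2 Regret Lower Bound

**Theorem 6.2 (Regret Lower Bound).** *Let $\tau\ge C_0K$. For every $\mathcal B$ and every admissible policy, there is an instance with unit rewards on which some static policy that never interrupts earns at least $cKD_*$ more in expectation. In particular,*
$$\mathcal R(\mathcal B)\ge c\,KD_*.$$

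*Proof.* See Appendix C. □

Since $D_*$ decreases under refinement, the two theorems show that $\mathcal B\subset\mathcal B'$ implies $\mathcal R(\mathcal B')\le C\log^{3/2}(|\mathcal B'|\tau)\,\mathcal R(\mathcal B)$.

### 6.3 The Best Set of $L$ Interrupt Times

**Theorem 6.3 (Fibonacci Exponents).** *Let $\alpha_L=1/(2-1/F_{L+1})$. For all $L\ge1$ and $\tau\ge C_0K$,*
$$c\,K^{1-\alpha_L}\tau^{\alpha_L}\ \le\ \inf_{|\mathcal B|=L}\mathcal R(\mathcal B)\ \le\ C\sqrt L\,K^{1-\alpha_L}\tau^{\alpha_L}.$$

*Proof.* By (1) and (3), every set of size $L$ has $D_*\ge(\tau/(15K))^{\alpha_L}$. For $D=(4\tau/K)^{\alpha_L}$, the set in (2) has $\tau v(D)\le KD^2$, so $D_*\le D$. Apply Theorems 6.1 and 6.2. □

We have $\alpha_L-\frac12=1/(4F_{L+1}-2)$ and $\varphi^{L-1}\le F_{L+1}\le\varphi^L$. Hence regret $\sqrt{K\tau}\,\mathrm{polylog}(\tau/K)$ requires $L\ge(1-o(1))\log_\varphi\log(\tau/K)$. Conversely, $L=\lceil\log_\varphi\log(\tau/K)\rceil+1$ gives regret $O(\sqrt{K\tau\log\log(\tau/K)})$.

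**Corollary 6.4 (Golden Ratio Threshold).** *Fix $p>1$ and let $b_l=2^{p^l}$ for $l<L$.*

(a) *If $p\le\varphi$ and $L$ is the least integer with $b_{L-1}\ge\tau$, then $\mathcal R(\mathcal B)=O_p(\sqrt{K\tau\log\log\tau})$.*

(b) *If $p>\varphi$, there are arbitrarily large $\tau$ such that, for every $L$,*
$$\mathcal R(\mathcal B)\ge cK^{1-a}\tau^a,\qquad a=\frac{p^2-1}{p^2+p-1}>\frac12 .$$

*Proof.* For $3\le l<L$, we have $b_l/(b_{l-1}b_{l-2})=2^{p^{l-2}(p^2-p-1)}$. Also, $\Delta_l/b_l$ is bounded below in terms of $p$. If $p\le\varphi$, Lemma 3.1(a) therefore gives $v(D_*)=O_p(1)$, and Theorem 6.1 proves (a).

For (b), take $l\ge3$, $B_j=2^{p^j}$ for $j\ge1$, and $D=B_l/B_{l-2}$. Lemma 3.1(b) gives $v(D)\ge D^{2-1/a}/15$ when $L\ge l$. Removing points extends this to all $L$. At $\tau=15KD^{1/a}$ we get $D_*\ge D$, and Theorem 6.2 applies for large $l$. □

We now impose a moment condition as in [5]. Let $\mathcal R_{\gamma,u}(\mathcal B)$ be the minimax regret over instances in which every arm has $R$ independent of $X$ and $\mathbb EX^{1+\gamma}\le u$.

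**Theorem 6.5 (Exponents under a Moment Condition).** *Fix $L\ge2$, $\gamma\in[0,1)$ and $u\ge500$. For all sufficiently large $\tau/K$,*
$$\inf_{|\mathcal B|=L}\mathcal R_{\gamma,u}(\mathcal B)=\Theta\big(K^{1-\alpha}\tau^{\alpha}\big),\qquad\alpha=\frac1{2-(1-\gamma)2^{1-L}},$$
*with constants depending only on $L,\gamma,u$. Credit-BwI attains this rate with a set whose finite elements satisfy $b_{l+1}=b_l^2$.*

*Proof.* See Appendix D. □

### 6.4 Discussion

The first few optimal exponents are as follows.

| $L$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| No tail assumption | 2/3 | 3/5 | 5/9 | 8/15 | 13/25 |
| Theorem 6.5, $\gamma=0$ | 2/3 | 4/7 | 8/15 | 16/31 | 32/63 |
| Theorem 6.5, $\gamma=1/2$ | 4/7 | 8/15 | 16/31 | 32/63 | 64/127 |

In a sparse set, the $l$-th gap contributes about $\rho^2b_l/\prod_{j<l}(1+\rho b_j)$ to the variance. A moment bound fixes the time scale at $\rho\approx1$. All earlier interrupt times then count, and balancing the terms gives repeated squaring.

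Without a moment bound, the worst case is $\rho\approx1/b_{l-2}$. The term becomes $b_l/(b_{l-1}b_{l-2})$, and balancing gives the Fibonacci recursion. In that setting, repeated squaring suffers regret $\Omega(\tau^{3/5})$ at some horizons, however many terms are used (Corollary 6.4).

## 7 CONCLUSIONS

We characterized the worst-case regret of bandits with interrupts in terms of the spacing of the interrupt times. These times are needed for learning even when interrupting cannot improve the reward rate. The bounds match up to constants for each fixed $L$. We have not determined whether the factor $\min\{\sqrt L,\log^{3/2}(L\tau)\}$ can be removed when $L$ grows. The lower bounds concern a fixed set $\mathcal B$, as in [5], and do not cover menus that are drawn at random or built from the data.

## A PROOF OF PROPOSITION 4.2

Let $r_l$ be the largest rate over all arms and the interrupt times $b_1,\dots,b_l$, with $r_0=0$. Let $m$ be the largest $l\in\{0,\dots,L-1\}$ with $r_lb_l\le D$, and put $r=r_m$.

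If $m=0$, then $b_1>D$, so $\epsilon=1$ and the claims are trivial. Assume $m\ge1$, and define
$$\bar r=\max\Big\{r,\ \max_{\text{arms}}\frac{\mathbb EV(b_m)+S(b_m)}{\mu(b_m)}\Big\}\le1 .$$

**(1) Upper bound for OPT.** Every action satisfies $\mathbb EV(b)\le\bar r\,\mathbb E[U(b)\wedge b_m]$. In particular, every rate is at most $\bar r$.

At most $\lceil\tau\rceil$ tasks start before time $\tau$. Their durations, each truncated at $b_m$, sum to at most $\tau+b_m$. Optional stopping gives
$$\mathrm{OPT}\le\bar r(\tau+b_m).\tag{4}$$
Since $\mu(b_m)\ge b_mS(b_m)$, we also have $\bar rb_m\le rb_m+1\le2D$.

**(2) The gap $\bar r-r$.** Suppose $\bar r>r$. Take an arm attaining $\bar r$, and let $\rho=(r+\bar r)/2$ and $A=\bar r\mu(b_m)$. For $1\le j\le m$,
$$A=\mathbb EV(b_m)+S(b_m)\le\mathbb EV(b_j)+S(b_j)\le\rho\mu(b_j)+S(b_j).$$
Lemma 4.1 gives $\bar r-\rho\le\bar r\,q_\rho(b_m)$, and hence $\bar r-r\le4\rho\,q_\rho(b_m)$.

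By the maximality of $m$, either $b_{m+1}=\infty$ or $D<r_{m+1}b_{m+1}\le2\rho b_{m+1}$. Thus $q_\rho\ge q_\rho(b_m)$ on $[0,D/(2\rho))$, which gives $v(D)\ge\rho Dq_\rho(b_m)/2$. Therefore $\bar r-r\le8\epsilon$, and (i) follows.

**(3) The second moment.** Let $r>0$ be attained at $b^*=b_l$ with $l\le m$. Then $rb^*\le D$. Put $A=r\mu(b^*)=\mathbb EV(b^*)$. For $1\le j\le l$, we have $A\le\mathbb EV(b_j)+S(b_j)\le r\mu(b_j)+S(b_j)$. For $t\in[b_j,b_{j+1})$ with $0\le j<l$, Lemma 4.1 then gives
$$\mathbb E(U(b^*)-t)^+\le\mu(b^*)-\mu(b_j)\le\mu(b^*)\,q_r(t).$$
Now use $\mathbb E[U(b^*)^2]=2\int_0^{b^*}\mathbb E(U(b^*)-t)^+dt$ and $b^*\le D/r$. □

## B PROOF OF THEOREM 6.1(b)

Take $r$ and $(k,b^*)$ from Proposition 4.2. If $r\le\xi$ or $b^*>\tau$, then $\mathrm{OPT}\le46\epsilon\tau+3D$ and we are done. Otherwise, consider the group containing $(k,b^*)$, and draw its tasks in advance. We have $r\beta\le D$.

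**(1) Concentration.** Every $b$ in the group has $r(b)\le r+8\epsilon\le2r$. Moreover, $U(b)$ and $U(b^*)$ are ordered and within a factor of two of each other. Hence $r^2\mathbb E[U(b)^2]\le8v(D)\mu(b)$. Both variables
$$Y=\pm\big(r(b)U(b)-V(b)\big)-\xi U(b)$$
therefore satisfy $Y\le4D$, $\mathbb EY=-\xi\mu(b)$ and
$$\mathbb EY^2\le9r^2\mathbb E[U(b)^2]+2\le76v(D)\mu(b).$$

Apply Lemma 5.1 with $G=4D$, $z=2$ and $h=\lambda$. We apply it to each fixed $b$ with each sign, and also to the interrupt times $a_i$ actually used by the group. Write $U_i=U_i(a_i)$ and $V_i=V_i(a_i)$. With probability at least $1-2/\tau$, for all $n$ and all $b$ in the group,
$$|\hat r_n(b)-r(b)|\le\delta_n,\qquad\sum_{i\le n}\big(r(a_i)U_i-V_i\big)\le\xi\sum_{i\le n}U_i+4\lambda D.\tag{5}$$
On this event, the best interrupt time of the group is never deleted. Consequently $r(a_i)\ge r-4\delta_{i-1}$ for $i\ge2$.

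**(2) The index of the group.** Consider a decision before time $\tau$ at which the group has run $n$ tasks, so that $t_n\le\tau$. Note that $U_i\le2(t_i-t_{i-1})$.

The tasks with $t_{i-1}<\beta$ take total time at most $4\beta$. For the other tasks, $t_i\le2t_{i-1}$, so $U_i/t_{i-1}\le4\log(t_i/t_{i-1})$. These ratios sum to at most $4\lambda$. Hence
$$\sum_{i\le n}(r-r(a_i))U_i\le4D+4\xi\hat U+64\lambda^2D .$$
Adding the second inequality in (5) gives $(r-5\xi)\hat U\le\hat V+72\lambda^2D$. Since $2r\beta\le2D$, the index of the group is at least $r-5\xi$.

There are at most $K(1+\log_2\tau)\le3K\lambda$ groups. Lemma 5.2 gives
$$\mathbb E\,Rew\ge(r-5\xi)\tau-222K\lambda^3D-2,$$
and Proposition 4.2(i) completes the proof. □

## C PROOF OF THEOREM 6.2

All rewards in this appendix equal one. The first lemma adapts the averaging argument of [1].

**Lemma C.1.** *Let $P$ be a finitely supported law with mean $\mu$ and variance $\sigma^2>0$, and put $w=\sigma^2/\mu^3$. Suppose that:*

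(i) *$\max\{1,\mu/2\}\le X\le M$;*

(ii) *$\mathbb E[X-b\mid X>b]\le\mu/4$ for every $b\in\mathcal B$ with $0<S(b)<1$;*

(iii) *$100M/\mu\le\sqrt{\tau w/K}$.*

*Then every policy earns, on some instance, at least $\sqrt{K\tau w}/64$ less in expectation than a static policy that never interrupts. Every arm of this instance has density at most $5/4$ with respect to $P$.*

*Proof.* Let
$$\theta=\frac1{8\mu}\sqrt{\frac K{\tau w}},\qquad Q(dx)=\big(1-\theta(x-\mu)\big)P(dx).$$
By (iii), the density of $Q$ lies in $[3/4,5/4]$. Its mean is $\mu'=\mu-\theta\sigma^2\ge3\mu/4$, and
$$d:=\frac1{\mu'}-\frac1\mu\ge\frac{\theta\sigma^2}{\mu^2}=\frac18\sqrt{\frac{Kw}\tau}.$$
The inequality $-\log(1-y)\le y+y^2$ for $|y|\le1/2$ gives $\mathrm{KL}(P\|Q)\le\theta^2\sigma^2=K\mu/(64\tau)$. Condition (iii) and $\sigma^2\le M\mu$ give $M\le\tau$.

Under $Q$, the residual means in (ii) are at most $5\mu/12<\mu'$. Under either law, it follows that $\mathbb E[X\wedge b]\ge\mathbb P(X\le b)\,\mathbb EX$ for all $b\in\mathcal B$. So no interrupt time has a higher rate than $b=\infty$.

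In instance $0$, all arms have law $P$. In instance $k$, arm $k$ has law $Q$ instead. Let $\mathbb P_k$ be the law of the actions and feedback of the tasks started before $\tau$. These tasks last at most $\tau+M\le2\tau$ in total.

A task with $b<\mu/2$ gives deterministic feedback. Every other task lasts at least $\mu/2$, so there are at most $4\tau/\mu$ of them. The chain rule and data processing give
$$\frac1K\sum_k\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\le\frac{4\tau}{K\mu}\,\mathrm{KL}(P\|Q)\le\frac1{16}.$$
Let $T_k$ be the time within $[0,\tau]$ spent on arm $k$. By Pinsker's and Jensen's inequalities, some $k$ satisfies $\mathbb E_kT_k\le\tau/K+\tau/\sqrt{32}\le3\tau/4$.

In this instance, every action on another arm has rate at most $1/\mu'-d$. Optional stopping gives
$$\mathbb E_kRew\le(\tau+M)/\mu'-d\tau/4 .$$
By Wald's identity, always playing $(k,\infty)$ earns at least $\tau/\mu'-1$. The difference is at least $\sqrt{K\tau w}/32-3M/\mu$. By (iii) and $K\ge2$, this is at least $\sqrt{K\tau w}/64$. □

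The next lemma builds laws whose tasks often finish just after an interrupt time. This makes interrupting unprofitable while leaving room for a long tail.

**Lemma C.2.** *Let $\rho\in(0,1]$ and $0=x_0<\dots<x_n<\infty$, where $\mathcal B\cap(0,x_n)=\{x_1,\dots,x_{n-1}\}$. Let $Z$ take values in $\{x_0,\dots,x_n\}$ with*
$$\mathbb P(Z\ge x_j)=p_1\cdots p_j,\qquad0<p_j\le\frac1{1+\rho(x_j-x_{j-1})}.$$
*Let $X=\max\{Z,12/\rho\}+Y$, where $Y$ is independent of $Z$ and uniform on $\{1/\rho,2/\rho\}$. Then $\mathbb EZ\le1/\rho$, and $X$ satisfies (i) and (ii) of Lemma C.1 with*
$$M/\mu\le\rho x_n+2,\qquad w\ge10^{-7}\big(\rho+\rho^3\,\mathbb EZ^2\big).$$

*Proof.* The numbers $e_j=\mathbb E[Z-x_j\mid Z\ge x_j]$ satisfy $e_n=0$ and $e_{j-1}=p_j(x_j-x_{j-1}+e_j)$. Backward induction gives $e_j\le1/\rho$ for all $j$. Hence $13.5\le\rho\mu\le14.5$, and (i) holds with $M=x_n+14/\rho$.

If $b\in\mathcal B$ and $0<S(b)<1$, then $b\ge13/\rho$, so $X-b\le(Z-b)^++2/\rho$. Either $b$ is one of the $x_j$ or $b>x_n$. In both cases, $\mathbb E(Z-b)^+\le\mathbb P(Z\ge b)/\rho\le S(b)/\rho$. The residual mean is thus at most $3/\rho\le\mu/4$.

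Finally, $\sigma^2\ge1/(4\rho^2)$ and $\mathbb EZ^2\le\sigma^2+\mu^2$. These give $\rho^{-2}+\mathbb EZ^2\le849\sigma^2$, and the bound on $w$ follows. □

*Proof of Theorem 6.2.* Let $c_1=10^{-7}/2$, $\kappa=c_1/300^2$ and $D=\kappa D_*$. If $C_0$ is large enough, then $D\ge1$. Choose $\rho$ attaining at least half of the supremum in $v(D)$.

Apply Lemma C.2 with $x_n=D/\rho$ and the largest permitted $p_j$. Write $d_j=x_j-x_{j-1}$ and $g_j=\mathbb P(Z\ge x_j)$. On $[x_{j-1},x_j)$ we have $q_\rho=g_{j-1}=(1+\rho d_j)g_j$. Therefore
$$\frac{v(D)}2\le\rho^2\sum_j(d_j+\rho d_j^2)g_j\le\rho^2\,\mathbb EZ+\rho^3\,\mathbb EZ^2\le\rho+\rho^3\,\mathbb EZ^2 .$$
It follows that $w\ge c_1v(D)\ge c_1\kappa v(D_*)$. By (1),
$$\sqrt{\tau w/K}\ge\sqrt{c_1\kappa}\,D_*=300D\ge100M/\mu .$$
Lemma C.1 now gives a loss of at least $300KD/64\ge4\kappa KD_*$. □

## D PROOF OF THEOREM 6.5

**(1) Upper bound.** Let $W=(\tau/K)^{1/(2^L-1+\gamma)}$, which we may assume is at least $2u$. Put $m=L-1$ and $b_j=W^{2^{j-1}}$ for $1\le j\le m$. Run Credit-BwI with $D=W^{2^m}=(\tau/K)^\alpha$.

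Fix an arm. Let
$$\rho=\max_{1\le j\le m}\frac{\mathbb P(X\le b_j)}{\mu(b_j)},\qquad\bar\rho=\max\Big\{\rho,\frac1{\mu(b_m)}\Big\},$$
and let $b_l$ attain the first maximum. Since $\mathbb EX\le u$ and $b_1\ge2u$, we have $1/(2u)\le\rho\le1$.

The numbers $y_j=1-\rho\mu(b_j)$ satisfy $y_j\le S(b_j)$, and $y_1\le uW^{-1-\gamma}$ by Markov's inequality. Since $\rho\Delta_j\ge b_j/(4u)$, the recursion in Lemma 4.1 gives
$$y_j\le\frac{(4u)^jW^{-\gamma}}{b_1\cdots b_j}=(4u)^j\,\frac{W^{1-\gamma}}{W^{2^j}},\qquad1\le j\le m.\tag{6}$$
In particular, $\bar\rho-\rho\le y_m^+=O(W^{1-\gamma}/D)$.

For $0<t<b_1$, we have $\mathbb E(U(b_l)-t)^+\le ut^{-\gamma}$. For $t\in[b_j,b_{j+1})$ with $1\le j<l$, we have $\mathbb E(U(b_l)-t)^+\le\mu(b_l)-\mu(b_j)\le y_j/\rho$. Integrating, and using (6) with $b_{j+1}=W^{2^j}$, gives $\mathbb E[U(b_l)^2]=O(W^{1-\gamma})$.

By independence, every action of this arm satisfies $\mathbb EV(b)\le\bar\rho\,\mathbb E[R]\,\mathbb E[U(b)\wedge b_m]$. Now choose the arm that maximizes $\bar\rho\,\mathbb E[R]$. The argument for (4) gives $\mathrm{OPT}\le\bar\rho\,\mathbb E[R]\,(\tau+b_m)$. The interrupt time $b_l\le D$ has rate $\rho\,\mathbb E[R]\le1$ on this arm. Lemma 5.4 therefore bounds the regret by
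$$O\big(KD+\tau W^{1-\gamma}/D\big)=O(KD).$$

**(2) Lower bound.** Let $\mathcal B$ be any set of size $L$, and take $c_1,\kappa$ from Appendix C. Now put $W=(\kappa\tau/K)^{1/(2^L-1+\gamma)}$, and assume $W^{1-\gamma}\ge2$. Let $B_j=W^{2^{j-1}}$, and let $n\le L$ be the first index with $b_n\ge B_n$.

Apply Lemma C.2 with $\rho=1$, $x_j=b_j$ for $j<n$, $x_n=B_n$, and
$$p_1=\frac{W^{-\gamma}}{1+B_1},\qquad p_j=\frac1{1+B_j}\quad(2\le j\le n).$$
These values are permitted because $x_j\le B_j$. We have
$$\mathbb EZ^{1+\gamma}\le\sum_{j\le n}\frac{W^{-\gamma}B_j^{1+\gamma}}{B_1\cdots B_j}=\sum_{j\le n}W^{-(1-\gamma)(2^{j-1}-1)}\le2 .$$
Since $X\le Z+14$, it follows that $\mathbb EX^{1+\gamma}\le396$. Every arm used in Lemma C.1 thus has moment at most $495\le u$.

The identity $\prod_{j\le n}(1+B_j)=(W^{2^n}-1)/(W-1)$ gives
$$\mathbb EZ^2\ge B_n^2\,p_1\cdots p_n\ge W^{1-\gamma}/2 .$$
Hence $w\ge c_1W^{1-\gamma}$, and so $\sqrt{\tau w/K}\ge300B_L\ge100M/\mu$. Lemma C.1 gives regret at least $4KB_L=4K(\kappa\tau/K)^\alpha$. □
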